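# Stability and boundary bias of reflected Runge–Kutta–Chebyshev samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SKROCK discretisation of the Langevin diffusion has weak order one, and its $s$ stages permit a time step of order $s^2$. Its reflected version, R-SKROCK, enforces positivity by taking the absolute value of every stage. We show that neither property survives this modification. R-SKROCK is stable on all quadratic potentials for steps of order $s$, and four-dimensional examples show that no superlinear guarantee is possible. For every $s\ge2$, its invariant measure has a bias of exact order $\sqrt\delta$ in the step $\delta$, whose leading term is that of a sticky boundary. As $s\to\infty$, the coefficient of this term tends to a positive limit, and the limiting boundary layer has a density of order $y^{1-2D}$ near zero. Here $D=0.719\ldots$ is the Hausdorff dimension of the continued fractions with even digits. We also give a variant, with the same cost, that has the full stability interval and bias $O(\delta^{1-\varepsilon})$.

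**Key words.** Constrained sampling, explicit stabilised methods, reflected diffusions, continued fractions.

## 1 Introduction

Posterior distributions in low-photon imaging are supported on the orthant $\mathbb R^n_+$ and are often badly conditioned. Without constraints, a standard remedy for poor conditioning is SKROCK [1, 15], which uses $s$ gradient evaluations to take a step about $s^2$ times longer than an Euler step. Melidonis, Dobson, Altmann, Pereyra and Zygalakis [12] adapted it to the orthant by reflecting each internal stage. The resulting method, R-SKROCK, was the fastest in their experiments and has since been combined with learned priors [8].

The theory in [12] concerns the reflected diffusion, and reflection is preferred to projection because the reflected Euler scheme has the higher weak order. However, the stages of SKROCK obey a three-term recurrence, so they move like a particle with momentum. Reflecting only the latest position changes the velocity by an amount that depends on when, between two stages, the particle meets the boundary. Such a collision can destroy energy or create it.

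This paper asks what remains of the stability and accuracy of SKROCK after these collisions. Created energy can accumulate resonantly, which reduces the guaranteed step from order $s^2$ to order $s$. Destroyed energy makes the boundary sticky, which reduces the order from $1$ to $1/2$. The fraction of the speed that survives a collision is the output of a Euclidean algorithm, and we compute its law.

Section 2 fixes the setting. Section 3 states the results on R-SKROCK and compares them with earlier work, and Section 4 presents the corrected method. The longer proofs are in the appendices.

## 2 Problem Statement

### 2.1 The scheme

The target is $\pi\propto e^{-U}$ on $\mathbb R^n_+$. The operations $|\cdot|$ and $(\cdot)^\pm$ act componentwise, and $\|\cdot\|$ is the Euclidean or operator norm. Fix a damping parameter $\eta>0$ and an integer $s\ge2$, and put
$$\omega_0=1+\frac{\eta}{s^2}=\cosh\theta,\quad T_j=\cosh j\theta,\quad \omega_1=\frac{\sinh\theta}{s\tanh s\theta},\quad \mu=\frac{\omega_1}{\omega_0},\quad \beta_j=\frac{T_{j-2}}{T_j}\ \ (j\ge2).$$
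Then $\theta\asymp s^{-1}$, $\mu\asymp s^{-2}$, and $1\le T_j\le\cosh\sqrt{2\eta}$ for $0\le j\le s$.

Let $h=\sqrt{2\delta}$, $\xi\sim\mathcal N(0,I_n)$ and $\zeta=h\xi$. One step of R-SKROCK [12, Algorithm 2] maps $K_0=x$ to $X'=K_s$, where
$$\begin{aligned}K_1&=\big|x-\mu\delta\nabla U(x+\tfrac12s\omega_1\zeta)+s\mu\zeta\big|,\\ K_j&=\big|K_{j-1}+\beta_j(K_{j-1}-K_{j-2})-(1+\beta_j)\mu\delta\nabla U(K_{j-1})\big|.\end{aligned}\tag{2.1}$$
Deleting the absolute values gives SKROCK.

### 2.2 Stability and accuracy

As usual, stability is tested on $U(x)=\frac12x\cdot Hx$ with $H$ positive definite. Let $\Phi(x)=K_s$ be the step with $\xi=0$. With $Z_j=T_jK_j$ and $A=\omega_0I-\omega_1\delta H$, it reads
$$Z_0=x,\qquad Z_1=|AZ_0|,\qquad Z_{j+1}=|2AZ_j-Z_{j-1}|,\qquad \Phi(x)=Z_s/T_s.\tag{2.2}$$
The *stability limit* $\ell_s^R$ is the supremum of those $\ell$ for which $\delta\|H\|\le\ell$ implies $\Phi^k(x)\to0$, in every dimension and for every $x\ge0$. The corresponding limit for SKROCK is $\ell_s=2/\mu\asymp s^2$. For the reflected Euler scheme it is $2$, so $s$ Euler steps cover a length $2s$.

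Accuracy is studied under the following assumption on $U$ and the observable $\varphi$.

**Hypothesis 2.1.** The function $U\in C^3(\mathbb R^n)$ is strongly convex, with bounded second and third derivatives. The function $\varphi\in C^2(\mathbb R^n)$ has bounded first and second derivatives.

We write $\sigma_i$ for the measure on the face $\{x_i=0\}$ whose density with respect to surface measure is the density of $\pi$.

## 3 The effect of reflecting the stages

### 3.1 Stability

**Theorem 3.1.** There are constants $c,C,N_0>0$, depending only on $\eta$, with the following properties.

(i) $\ell_s^R\ge cs$ for all $s\ge2$.

(ii) If $N\ge N_0$ divides $s$, there are a $4\times4$ matrix $H\succ0$ of condition number at most $49$ and a non-zero $x\ge0$ such that
$$\delta\|H\|\le Cs^2/N^2,\qquad \Phi(x)=\lambda x,\qquad \lambda\ge e^{cs/N^2}/\cosh\sqrt{2\eta}.$$

In particular, $\ell_s^R\asymp s$ as $s\to\infty$ through powers of two.

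*Proof.* See Appendices A.1 and A.2. For the last claim, take $N$ to be a power of two in $(\varepsilon\sqrt s/2,\varepsilon\sqrt s]$ with $\varepsilon$ small, and use the positive homogeneity of $\Phi$. ∎

Per gradient evaluation, R-SKROCK therefore has no better general guarantee than the reflected Euler scheme, up to a constant. The orbits in (ii) are finely tuned, and we do not claim that the noisy chain follows them. On roughly the upper half of the interval $(0,\ell_s)$, however, the noisy chain itself diverges.

**Proposition 3.2.** Let $n=1$ and $\omega_1\delta H=\omega_0+\sinh t$ with $t>0$. Then $\Phi(x)=\lambda x$ with $\lambda=(e^{st}+(-1)^se^{-st})/(2T_s)$. If $\lambda>1$, the R-SKROCK chain tends to infinity with probability approaching one as $X_0\to\infty$.

*Proof.* Here (2.2) becomes $Z_1=x\sinh t$ and $Z_{j+1}=2Z_j\sinh t+Z_{j-1}$, which gives $\lambda$. Since $|X'-\lambda x|\le C|\xi|$, we have $X_k\ge\lambda^k(X_0-C\sum_{j\ge1}\lambda^{-j}|\xi_j|)$. ∎

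For $s=10$ and $\eta=0.05$, the step used in [12] is about $173$ divided by a Lipschitz bound for $\nabla U$. For a half-Gaussian target and a tight bound, this gives $\lambda\approx650$. This does not contradict the experiments in [12], since the bound for a Poisson likelihood is usually far above the typical curvature.

### 3.2 The invariant measure

Let $R_s(y,z)$ be the output of (2.1) when $n=1$, $U=0$, $x=y$ and $\zeta=z$. It describes a coordinate near the boundary, measured in units of $h$.

**Lemma 3.3.** Let $\xi\sim\mathcal N(0,1)$. For $y\ge0$, the variable $R=R_s(y,\xi)$ satisfies
$$(y+\xi)^+\le R\le|y+\xi|,\tag{3.1}$$
and the upper bound is strict with positive probability if $y>0$.

Moreover, let $Q$ be any Markov kernel $y\mapsto\mathrm{Law}(R)$ on $[0,\infty)$ satisfying (3.1), and put
$$r_1(y)=\mathbb E[R-(y+\xi)],\qquad r_2(y)=\mathbb E[(y+\xi)^2-R^2].$$
Then $Q$ has a $\sigma$-finite invariant measure $m$, unique up to a factor, which can be normalised by $m(r_1)=\frac12$. It then satisfies $m([0,k])\le C^k$ for $k\ge1$, with $C$ universal.

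*Proof.* See Appendix B.1. ∎

Write $m_s$ for the normalised measure associated with $R_s$, and set $c_s=m_s(r_2)$. By the lemma, $0<c_s<\infty$. This constant depends only on $s$ and $\eta$.

**Theorem 3.4.** Assume Hypothesis 2.1 and fix $s\ge2$. For small $\delta$, R-SKROCK has an invariant probability measure, and any choice $\pi_\delta$ of such measures satisfies
$$\pi_\delta(\varphi)-\pi(\varphi)=c_s\sqrt{2\delta}\,\sum_{i=1}^n\sigma_i\big(\varphi-\pi(\varphi)\big)+o(\sqrt\delta).$$
Furthermore, $h^{-1}\int\chi(x_i/h)\,\pi_\delta(dx)\to m_s(\chi)\,\sigma_i(1)$ for every $\chi\in C_c([0,\infty))$.

*Proof.* See Appendix B.2. ∎

To this order, R-SKROCK samples from
$$e^{-U(x)}\prod_{i=1}^n\big(dx_i+c_s\sqrt{2\delta}\;\mathrm{Dirac}_0(dx_i)\big),$$
as though a spike at zero had been added to the prior of every pixel. In one dimension, for example, the posterior mean is underestimated by the relative amount $c_s\sqrt{2\delta}\,\pi(0)+o(\sqrt\delta)$.

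### 3.3 The limit of many stages

Additional stages locate a collision more precisely, but they do not remove the bias. Let $D$ be the Hausdorff dimension of the set of irrationals in $(0,1)$ whose continued fraction digits are all even. By [3, Table 1], $0.71936\le D\le0.71950$.

For a possibly empty word $w=(a_1,\dots,a_k)$ of positive even integers, define $q_{-1}=0$, $q_0=1$ and $q_j=a_jq_{j-1}+q_{j-2}$. Write $q_w=q_k$ and $q_w'=q_{k-1}$.

**Theorem 3.5.** The function
$$p(v)=\frac12\sum_w\frac1{q_w}\,\mathbf 1\{v\,(q_w-q_w')<1\},\qquad 0<v<1,$$
is a probability density, and $p(v)\asymp v^{1-2D}$. Let $\mathsf e$ have density $p$ and be independent of $\xi$. For every $y>0$, as $s\to\infty$, the variable $R_s(y,\xi)$ converges in law to
$$R_\infty=(y+\xi)^++\mathsf e\,(y+\xi)^-.$$
Let $m_\infty$ and $c_\infty$ be the measure and constant associated with $R_\infty$; they do not depend on $\eta$. Then $m_s\to m_\infty$ vaguely and $c_s\to c_\infty>0$. The measure $m_\infty$ has a density of exact order $y^{1-2D}\approx y^{-0.439}$ as $y\downarrow0$.

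*Proof.* See Appendix C. ∎

Thus the boundary acts as an inelastic wall with the random restitution coefficient $\mathsf e$. Reflected Euler corresponds to $\mathsf e=1$, and projected Euler to $\mathsf e=0$.

### 3.4 Related work

Stability and order one for SKROCK are proved in [1], without constraints. For Euler schemes, projection gives weak order essentially $1/2$ [4], whereas reflection gives order one on smooth bounded domains, both at finite times [2] and for ergodic averages [9]. The closest precedent for $c_s$ is Siegmund's overshoot correction for random walks [16]. These results do not cover reflection inside a multi-stage recurrence, and we know of no earlier stability or bias theorem for R-SKROCK.

Three-term recurrences with a prescribed restitution coefficient are used in impact mechanics [14]. Here the coefficient is an unintended product of the scheme. Our proofs borrow the Poisson-equation method for stationary errors [10] and the conformal measures of [11]. The stability argument for the method below adapts Cryer's analysis of projected over-relaxation [5], through the link between over-relaxation and Chebyshev iteration found by Golub and Varga [7].

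## 4 A corrected method

The two defects have different cures: the noise should be reflected, and the stages should be projected.

> **Algorithm 1 (one step from $x\ge0$).**
> 1. Draw $\xi\sim\mathcal N(0,I_n)$ and set $\zeta=|x+h\xi|-x$.
> 2. Run (2.1) with this $\zeta$, replacing every $|\cdot|$ by $(\cdot)^+$.
> 3. Return $K_s$.

**Theorem 4.1.** (i) Let $U$ be quadratic with Hessian $H\succ0$, and let $\delta\|H\|<\ell_s$. From any starting point, the chain of Algorithm 1 has every moment bounded uniformly in time. If $U=\frac12x\cdot Hx$, its noise-free iterates converge geometrically to zero.

(ii) Under Hypothesis 2.1, Algorithm 1 has invariant probability measures for small $\delta$. They satisfy $\pi_\delta(\varphi)-\pi(\varphi)=O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$.

*Proof.* See Appendices A.3 and B.2. ∎

**Implementation guidelines.** The coefficients and the number of gradient evaluations are unchanged, and by (i) the linear stability rule of SKROCK applies as it stands. As in [12], the first gradient may be evaluated outside the orthant.

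## 5 Conclusion

Reflecting the stages of SKROCK removes its quadratic stability guarantee and halves its order. Reflecting the noise once and projecting the stages restores the stability interval, and restores the order up to an arbitrarily small loss.

The linear upper bound on $\ell_s^R$ is proved only when $s$ has a suitable divisor of order $\sqrt s$, so its order along the primes, for instance, remains open. The bias results let $\delta\to0$ before $s\to\infty$. They do not describe accuracy at the largest stable step, where a numerical comparison on imaging problems would be useful.

## Appendix A Proofs of the stability results

### A.1 Proof of Theorem 3.1(i)

Constants depend only on $\eta$. Put $G=\mu\delta H$. It suffices to prove stability when $s\|G\|\le\kappa^2$ for a small constant $\kappa$. Set $K_{-1}=K_0=x\ne0$, $\beta_1=0$, and
$$v_j=K_j-K_{j-1},\qquad d_j=K_j-K_{j-2},\qquad g_j=GK_j.$$
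The recurrence becomes
$$v_j=\beta_jv_{j-1}-(1+\beta_j)g_{j-1}+\iota_j,\tag{A.1}$$
where $\iota_j\ge0$ is supported on the coordinates reflected at stage $j$. In such a coordinate, $K_j=\beta_jK_{j-2}+(1+\beta_j)(g_{j-1}-K_{j-1})$, and hence
$$d_j\le(1+\beta_j)(g_{j-1}-K_{j-1}).\tag{A.2}$$

*Energy.* Define
$$E_j=\|v_j\|^2+2K_j\cdot g_{j-1}=v_j\cdot(I-G)v_j+K_j\cdot g_j+K_{j-1}\cdot g_{j-1}.$$
Let $f_j=(1-\beta_j)/(1+\beta_j)$. Then $f_1=1$ and $f_j=\tanh\theta\,\tanh((j-1)\theta)$ for $j\ge2$. Thus $f_j\ge cj/s^2$, and $1-\beta_j\le C/s$ for $j\ge2$. By (A.1) and (A.2),
$$E_j-E_{j-1}=-f_j\|d_j\|^2+\frac{2\,\iota_j\cdot d_j}{1+\beta_j}\le-f_j\|d_j\|^2+2\,\iota_j\cdot g_{j-1}^+.$$
Substituting for $\iota_j$ from (A.1) and summing by parts gives
$$\sum_{j=1}^s\iota_j\cdot g_{j-1}^+=v_s\cdot g_{s-1}^++\sum_{j=1}^{s-1}v_j\cdot(g_{j-1}^+-\beta_{j+1}g_j^+)+\sum_{j=1}^s(1+\beta_j)\|g_{j-1}^+\|^2.$$
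With $\bar E=\max_jE_j$, we have $\|v_j\|^2\le2\bar E$, $\|g_j\|^2\le\|G\|\bar E$ and $\|g_j^+-g_{j-1}^+\|\le\|G\|\|v_j\|$. The sum is therefore at most $C\kappa\bar E$. Its terms are non-negative, so $\bar E\le2E_0$ and
$$E_s+\sum_jf_j\|d_j\|^2\le(1+C\kappa)E_0,\qquad \min_jE_j\ge E_s-C\kappa E_0.\tag{A.3}$$
Also $E_j=\|v_j\|^2+2K_j\cdot g_j+O(\kappa E_0)$.

*Velocities.* Fix a coordinate and $1\le j<s$.

- If it is not reflected at stage $j$, then $v_j=\beta_jd_j/(1+\beta_j)-g_{j-1}$.
- If it is not reflected at stage $j+1$, then $v_j=d_{j+1}/(1+\beta_{j+1})+g_j$.
- If it is reflected at both, (A.2) gives $K_{j-1}\le|d_j|+|g_{j-1}|$ and $K_j\le|d_{j+1}|+|g_j|$.

Summing over coordinates,
$$\|v_j\|^2\le C\big(\|d_j\|^2+\|d_{j+1}\|^2+\kappa E_0\big).\tag{A.4}$$

*Positions.* Reflection preserves the norm, so $n_j=\|K_j\|^2-\|K_{j-1}\|^2$ satisfies
$$\begin{aligned}n_j&=\beta_jn_{j-1}+(1+\beta_j)\big(\beta_j\|v_{j-1}\|^2-2K_{j-1}\cdot g_{j-1}\big)+O(\kappa E_0)\\&\le\beta_jn_{j-1}+4\|v_{j-1}\|^2-E_{j-1}+C\kappa E_0.\end{aligned}$$
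For $1\le j\le k\le s$ we have $\beta_{j+1}\cdots\beta_k=T_{j-1}T_j/(T_{k-1}T_k)\in[c,1]$. Hence
$$\|K_s\|^2-\|x\|^2\le4s\sum_{j<s}\|v_j\|^2-cs^2\min_jE_j+C\kappa s^2E_0.\tag{A.5}$$

*Lyapunov function.* Choose constants $\kappa\ll\varepsilon\ll b\ll1$, and let $V(x)=2x\cdot Gx+\varepsilon\|x\|^2/s^2$.

If $E_s\le(1-b)E_0$, then (A.5) gives $V(K_s)-V(x)\le(-b+C\varepsilon+C\kappa)E_0<0$.

Otherwise, (A.3) gives $\sum_jf_j\|d_j\|^2\le2bE_0$ and $\min_jE_j\ge E_0/2$. Use (A.4) for $j\ge s\sqrt b$, and $\|v_j\|^2\le4E_0$ for $1\le j<s\sqrt b$. This yields $\sum_{j<s}\|v_j\|^2\le Cs\sqrt b\,E_0$. By (A.5), $V(K_s)-V(x)\le(C\kappa-c\varepsilon)E_0<0$.

Both $V$ and $\Phi$ are continuous and positively homogeneous, so $V\circ\Phi\le\lambda V$ for some $\lambda<1$. ∎

### A.2 Proof of Theorem 3.1(ii)

We construct a solution of (2.2) that reproduces itself every $N$ stages, multiplied by a factor $\rho\ge1+c/N$.

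*Step 1: the orbit.* Put
$$M=\lfloor N/4\rfloor+1,\quad L=N-M,\quad P=L-M,\quad \vartheta=\frac\pi{2L},\quad \Theta=\vartheta\,\mathrm{diag}(1,3,5,7),\quad A=\cos\Theta.$$
The orthant and the absolute value will refer to an orthonormal basis $e_1,\dots,e_4$, chosen below, with $e_1=(\sqrt{w_k})_{k=1,3,5,7}$.

The vectors $W_j=(\sin\Theta)^{-1}\sin(j\Theta)e_1$ satisfy $W_{j+1}=2AW_j-W_{j-1}$, with $W_0=0$, $W_1=e_1$ and $W_{L+j}=W_{L-j}$. Let $F_j=e_1\cdot W_j$ and define
$$Z_j=W_{(L-j)^+}+\rho\,W_{(j-M)^+},\qquad 0\le j\le N+1.$$
Then $Z_1=AZ_0$ and $(Z_N,Z_{N+1})=\rho(Z_0,Z_1)$. The defect $Z_{j+1}-2AZ_j+Z_{j-1}$ equals $\rho e_1$ at $j=M$, equals $e_1$ at $j=L$, and vanishes otherwise.

A defect along $e_1$ is a reflection when it equals twice the new first coordinate. Thus $Z$ solves (2.2) provided that all $Z_j$ lie in the orthant and
$$F_{P-1}=-\rho/2,\qquad F_{P+1}=1/(2\rho).\tag{A.6}$$

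*Step 2: the weights.* For a constant $a>1$, to be fixed in Step 3, let
$$\bar w=\frac{(1,\,0,\,5+5a,\,7a)}{6+12a},\qquad \gamma=\sum_k\bar w_k\,k\sin\frac{k\pi}3=\frac{2\sqrt3\,(a-1)}{1+2a}>0,\qquad \rho=1+\frac{\gamma\vartheta}2.$$
Put $\psi=P\vartheta$. Then $\pi/3-\psi=\pi(4M-N)/(6L)$ is positive and of order $1/N$. The conditions $\|e_1\|=1$ and (A.6) are equivalent to
$$\sum_kw_k=1,\qquad \sum_kw_k\cos k\psi=\frac{\rho^{-1}+\rho}4,\qquad \sum_kw_k\,\vartheta\cot(k\vartheta)\sin k\psi=\vartheta\,\frac{\rho^{-1}-\rho}4.$$
Fix $w_1=\bar w_1$ and solve for $(w_3,w_5,w_7)$. As $N\to\infty$, the matrix of this system tends to the invertible matrix with rows $(1,1,1)$, $(-1,\frac12,\frac12)$ and $\frac{\sqrt3}2(0,-\frac15,\frac17)$. The vector $\bar w$ solves the limiting system, so $w\to\bar w$.

Expanding the second equation about $\psi=\pi/3$ gives
$$\tfrac32w_3=(\pi/3-\psi)(\gamma+o(1))+O(N^{-2}).$$
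Hence all four weights are positive for large $N$. Since $1/\sin t=\cot t+\tan(t/2)$, the third equation gives
$$F_P=\tfrac14(\rho^{-1}-\rho)+\tfrac12\gamma\vartheta+o(\vartheta)=\tfrac14\gamma\vartheta+o(\vartheta)>0.\tag{A.7}$$

*Step 3: positivity.* On the ranges $[0,M]$, $[M,L]$ and $[L,N+1]$, regard $\vartheta Z_j$ as a smooth function of $u=j\vartheta$, $u=j\vartheta-\pi/3$ and $u=j\vartheta-2\pi/3$, respectively. In each case it converges in $C^1$ to a part of the arc
$$z(u)=\big(\sqrt{\bar w_1}\cos u,\ 0,\ \tfrac15\sqrt{\bar w_5}\cos5u,\ -\tfrac17\sqrt{\bar w_7}\cos7u\big),\qquad|u|\le\pi/6.$$
With $\bar e_1=(\sqrt{\bar w_k})_k$, we have
$$(3+6a)\,\bar e_1\cdot z(u)=\cos3u\,(\cos2u+2a\sin3u\sin u).$$
This is positive for $|u|<\pi/6$ and has simple zeros at the endpoints. The endpoints correspond to $j=M$ and $j=L$, where $e_1\cdot Z_j$ equals $F_P$ and $\rho F_P$. By (A.7) and the $C^1$ convergence, $e_1\cdot Z_j>0$ for all $j$ when $N$ is large.

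For the other coordinates, first take $a=1$. The vectors
$$f=(14,0,-\tfrac72\sqrt{10},3\sqrt7),\qquad f'=(65,0,11\sqrt{10},-25\sqrt7),\qquad f''=(0,1,0,0)$$
are orthogonal to each other and to $\bar e_1=(1,0,\sqrt{10},\sqrt7)/\sqrt{18}$. On the arc we have $f''\cdot z=0$ and $\cos u\ge\sqrt3/2$, so
$$\sqrt{18}\,f\cdot z=14\cos u-7\cos5u-3\cos7u>0,$$
$$\sqrt{18}\,f'\cdot z=65\cos u+22\cos5u+25\cos7u>0.$$
Hence $f/\|f\|$ and $(f'/\|f'\|\pm f'')/\sqrt2$ complete $\bar e_1$ to an orthonormal basis, and each has strictly positive inner product with the whole arc. By continuity, this strict positivity persists after Gram–Schmidt orthogonalisation against $e_1$, if $a>1$ is fixed close to $1$ and $N$ is large. This defines $e_2,e_3,e_4$, and all $Z_j$ lie in the orthant.

*Step 4: conclusion.* Let $H=(\omega_0I-A)/(\omega_1\delta)$, written in this basis. It is positive definite, and its condition number is at most $49$ because $1-\cos7\vartheta\le49(1-\cos\vartheta)$. Since $1/\omega_1\le s^2$, we have $\delta\|H\|\le\eta+25s^2\vartheta^2\le Cs^2/N^2$. By homogeneity, $\Phi(Z_0)=\rho^{s/N}Z_0/T_s$. ∎

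### A.3 Proof of Theorem 4.1(i)

Let $B=I-\mu\delta H$, so that $\|B\|<1$. The form $\mathcal E(y,x)=\|y\|^2+\|x\|^2-2y\cdot Bx$ is symmetric in its arguments and positive definite. Therefore $V(x)=\min_{y\ge0}\mathcal E(y,x)^{1/2}$ is Lipschitz, positively homogeneous and comparable to $\|x\|$.

First omit the noise and the linear part of $U$. Then $K_1=(Bx)^+$ attains the minimum in $V(x)$, and
$$K_j=\big(K_{j-2}+(1+\beta_j)(BK_{j-1}-K_{j-2})\big)^+,\qquad 0<\beta_j<1.$$
Since $K_{j-2}\ge0$, each coordinate of $K_j$ either equals that of $K_{j-2}$ or is strictly closer to that of $BK_{j-1}$. Hence $\mathcal E(K_j,K_{j-1})\le\mathcal E(K_{j-1},K_{j-2})$, with equality only if $K_j=K_{j-2}$.

If $K_2=K_0$, then each of $K_0,K_1$ minimises $\mathcal E$ over the orthant when the other is fixed. The pair then satisfies the optimality conditions for $\mathcal E$ on $\mathbb R^{2n}_+$, so it is zero. Thus $V(K_s)<V(x)$ for $x\ne0$, and compactness gives $V(K_s)\le\lambda V(x)$ with $\lambda<1$.

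The noise and the linear term change $K_s$ by at most $C(1+\|\xi\|)$, because the projection is 1-Lipschitz and $\|\zeta\|\le h\|\xi\|$. So $V(X')\le\lambda V(x)+C(1+\|\xi\|)$, which bounds all moments. ∎

## Appendix B Proofs for the invariant measure

### B.1 Proof of Lemma 3.3

Let $t_j=\tanh(j\theta)/\tanh(s\theta)$ and $\Delta_j=t_j-t_{j-1}$. Then $t_1=s\mu$, $t_s=1$ and $\beta_j=\Delta_j/\Delta_{j-1}$. In terms of the velocities $z_0=\xi$ and $z_j=(K_j-K_{j-1})/\Delta_j$, the recurrence defining $R_s$ is
$$K_j=|K_{j-1}+\Delta_jz_{j-1}|.\tag{B.1}$$
Thus $|z_j|\le|z_{j-1}|$, strictly so at a reflection with $K_{j-1}>0$.

If $y+\xi\ge0$, there is no reflection and $R=y+\xi$. Otherwise, let $j$ be the first reflected stage. Then
$$R\le|y+t_j\xi|+(1-t_j)|\xi|=|y+\xi|,$$
and the inequality is strict when $j=1$ and $y>0$.

Now let $Q$ satisfy (3.1), and let $\phi$ be the standard normal density. Since $Q(y,dy')\ge\phi(y'-y)\,dy'$, the kernel is irreducible and bounded sets are small. For large $y$,
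$$\mathbb E\log(1+R)\le\mathbb E\log(1+|y+\xi|)<\log(1+y).$$
Hence $Q$ is recurrent and has a $\sigma$-finite invariant measure, unique up to a factor [13, Theorems 8.4.3 and 10.4.4].

The lower bound on $Q$ shows that $m$ is locally finite, charges every interval, and satisfies $m([0,k])\ge c\,m([0,k+1])$ for $k\ge1$. Finally,
$$\mathbb E(y+\xi)^-\le r_1(y)\le2\,\mathbb E(y+\xi)^-,$$
and $r_1,r_2$ have Gaussian decay. This permits the normalisation and bounds $m([0,1])$ by a universal constant. ∎

### B.2 Proof of Theorems 3.4 and 4.1(ii)

We treat the two schemes together. For R-SKROCK, take $R=R_s$. For Algorithm 1 with $U=0$, the stages are $x+t_j\zeta\ge0$, so we take $R(y,z)=|y+z|$, and then $r_2=0$.

Constants may depend on $U,\varphi,n,s,\eta$. Put $\langle x\rangle=1+\|x\|$, $\Xi=\langle x\rangle+\|\xi\|$, $y_i=x_i/h$ and $\mathcal L=\Delta-\nabla U\cdot\nabla$. The symbol $O_*$ allows a factor polynomial in $\Xi$, or in $\langle x\rangle$ after averaging over $\xi$.

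*Step 1: local estimates.* All gradients are evaluated within $Ch\Xi$ of $x$. Since $|\cdot|$ and $(\cdot)^+$ are 1-Lipschitz,
$$X_i'=hR(y_i,\xi_i)+O(h^2\Xi).\tag{B.2}$$
Let $Y$ be the unconstrained SKROCK step with the same $\xi$. Let $J=\{i:x_i\le h|\xi_i|+C_0h^2\Xi\}$, with $C_0$ large. No constraint acts on a coordinate $i\notin J$, and for such $i$ both $X_i'$ and $Y_i$ are non-negative and equal to
$$x_i+h\xi_i-\delta\,\partial_iU(x)+O(h^3\Xi).\tag{B.3}$$
If $J=\emptyset$, then $X'=Y$.

Expanding the gradients once more gives $Y=x+h\xi-\delta\nabla U+bh^3\nabla^2U\,\xi+O_*(h^4)$ for a constant $b$. Fix $0<\alpha<1$, and let $f\in C^{3,\alpha}$ have local norms of polynomial growth. The terms of order $h$ and $h^3$ in $f(Y)$ are odd in $\xi$, so
$$\mathbb Ef(Y)=f(x)+\delta\mathcal Lf(x)+O_*(h^{3+\alpha}).\tag{B.4}$$

*Step 2: moments and boundary mass.* Apply (3.1) and (B.2) for $i\in J$, and (B.3) for $i\notin J$. This gives
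$$\|X'\|^2\le\|x+h\xi-\delta\nabla U(x)\|^2+Ch^3\Xi^2.$$
By strong convexity, $V=(1+\|x\|^2)^p$ satisfies $\mathbb EV(X')\le(1-ch^2)V(x)+Ch^2$ for each integer $p\ge1$ and small $h$. The chain is Feller, so invariant probability measures exist, and each of their moments stays bounded as $h\to0$.

Next, apply invariance to $(1+\sum_ix_i)^{p+1}$. By (B.2) and $r_1\ge0$, we obtain $\pi_\delta(\langle x\rangle^pr_1(y_i))=O(h)$. Thus the numbers $a_k=\pi_\delta(\langle x\rangle^p\mathbf 1_{y_i\le k})$ satisfy $a_1=O(h)$.

Suppose $y_i\le k+1$ and $\|x\|\le h^{-1/2}$. The event $\{0\le y_i+\xi_i\le k-\frac12,\ \|\xi\|\le3\}$ has probability at least $c$, uniformly in $k\ge1$. On this event, $X_i'\le kh$ and $\langle X'\rangle\ge\langle x\rangle/2$. Invariance and the moment bounds give $a_{k+1}\le Ca_k+Ch$, and therefore
$$\pi_\delta(\langle x\rangle^p\mathbf 1_{y_i\le k})\le C^kh.\tag{B.5}$$
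If $i\in J$, then $y_i\le|\xi_i|+C_0$ or $\Xi>1/h$. The Gaussian tails of $\xi$ now give
$$\int\mathbb E\big[\Xi^p\mathbf 1_{J\ne\emptyset}\big]\,d\pi_\delta=O(h).\tag{B.6}$$

*Step 3: the Poisson equation.* Let $\mathcal P_t$ be the semigroup of the reflected Langevin diffusion, and put $u=-\int_0^\infty(\mathcal P_t\varphi-\pi(\varphi))\,dt$. Synchronous coupling contracts exponentially, since $U$ is strongly convex and the orthant is convex. Hence $u$ is Lipschitz. It is a weak solution of the Neumann problem
$$\Delta u=F:=\varphi-\pi(\varphi)+\nabla U\cdot\nabla u.$$

The even extension $\tilde u(x)=u(|x|)$ solves $\Delta\tilde u=F(|x|)$ on $\mathbb R^n$. Interior estimates for the Laplacian [6, Chapters 4 and 9] give first $\tilde u\in C^{1,\alpha}$ and then $\tilde u\in C^{2,\alpha}$.

On the half-space $\{x_i>0\}$, the function $\partial_i\tilde u$ has zero boundary values and the $C^\alpha$ Laplacian $(\partial_iF)(|x|)$. By the boundary Schauder estimate, it is $C^{2,\alpha}$ up to the boundary. So $u\in C^{3,\alpha}(\mathbb R^n_+)$, corners included. Applying these estimates on unit balls shows that the local norms grow polynomially. Extend $u$ to $\mathbb R^n$ with the same regularity.

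*Step 4: the bias.* Suppose $J\ne\emptyset$, and let $\bar Y$ be $Y$ with its $J$-coordinates set to zero. The Neumann condition gives $\partial_iu(\bar Y)=\partial_{ij}u(\bar Y)=0$ for $i\in J$ and $j\ne i$. Taylor expansion at $\bar Y$, together with (B.2) and (B.3), yields
$$u(X')-u(Y)=\frac{h^2}2\sum_i\partial_{ii}u(x)\big[R(y_i,\xi_i)^2-(y_i+\xi_i)^2\big]+O_*(h^3)\mathbf 1_{J\ne\emptyset}.$$
The summands with $i\notin J$ vanish, so the formula also holds for $J=\emptyset$. Average it under $\pi_\delta$, use invariance, (B.4) and (B.6), and divide by $\delta$:
$$\pi_\delta(\varphi)-\pi(\varphi)=\sum_i\pi_\delta\big(r_2(y_i)\,\partial_{ii}u\big)+O(h^{1+\alpha}).\tag{B.7}$$
For Algorithm 1 the sum is zero, which proves Theorem 4.1(ii). For R-SKROCK it is $O(h)$ by (B.5), so $\pi_\delta\to\pi$ weakly.

*Step 5: the boundary layer.* Let $M_h^i$ be $h^{-1}$ times the law of $(y_i,x_{-i})$ under $\pi_\delta$. By (B.5), every sequence $h\to0$ has a subsequence along which $M_h^i\to M^i$ vaguely for all $i$. The convergence extends to continuous functions with Gaussian decay in $y_i$ and polynomial growth in $x_{-i}$.

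If $\chi$ is Lipschitz with compact support, (B.2) gives
$$\big|\chi(X_i'/h,X'_{-i})-\chi(R(y_i,\xi_i),x_{-i})\big|\le Ch\Xi\,\mathbf 1\{y_i\le|\xi_i|+C\text{ or }\Xi>1/h\}.$$
The stationary mean of the right side is $O(h^2)$. Hence $M^i$ is invariant under the kernel of $R_s$ acting on $y_i$. Integrating against non-negative test functions of $x_{-i}$ and using uniqueness in Lemma 3.3, we get $M^i=m_s\otimes\nu_i$ for a finite measure $\nu_i$ on the $i$th face.

To identify $\nu_i$, take $f\in C_c^\infty(\mathbb R^n)$. Then
$$f(X')-f(Y)=h\sum_i\partial_if(x)\big[R(y_i,\xi_i)-y_i-\xi_i\big]+O_*(h^2)\mathbf 1_{J\ne\emptyset}.$$
Average, divide by $\delta$, and use $m_s(r_1)=\frac12$. In the limit, $\pi(\mathcal Lf)+\sum_i\nu_i(\partial_if)=0$. Green's formula gives the same identity with $\sigma_i$ in place of $\nu_i$.

Now choose $f=\epsilon\chi(x_i/\epsilon)g(x_{-i})$, with $\chi,g$ smooth and compactly supported and $\chi'(0)=1$. Letting $\epsilon\to0$ shows that $\nu_i=\sigma_i$. This proves the second claim of Theorem 3.4, and turns (B.7) into
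$$\pi_\delta(\varphi)-\pi(\varphi)=c_sh\sum_i\sigma_i(\partial_{ii}u)+o(h).$$
On the $i$th face, $\mathcal Lu-\partial_{ii}u=e^U\sum_{j\ne i}\partial_j(e^{-U}\partial_ju)$. This has $\sigma_i$-integral zero by the Neumann conditions. Thus $\sigma_i(\partial_{ii}u)=\sigma_i(\varphi-\pi(\varphi))$. ∎

## Appendix C Proof of Theorem 3.5

*Step 1: a collision is a Euclidean algorithm.* Consider $K_{j+1}=|2K_j-K_{j-1}|$ for a particle at height $u\in(0,1)$ with downward speed $v_{-1}=1$.

A reflection from height $K\in[0,v)$ at downward speed $v$ produces the downward speed $v'=2K-v$ and the height $(v-v')/2$. If $v'<0$, the particle leaves for good. If $v'>0$, the next reflection occurs from the height $(v-v')/2-kv'\in[0,v')$, for some integer $k\ge0$. The successive speeds therefore satisfy
$$v_0=2u-1,\qquad v_j=v_{j-2}-a_jv_{j-1}\in[-v_{j-1},v_{j-1}),\qquad a_j\in\{2,4,\dots\}.$$
The process stops at the first $k$ with $v_k<0$, and we set $\mathsf e(u)=-v_k$. If no such $k$ exists, then $v_0$ is rational or has only even continued fraction digits. These values form a null set.

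Fix $w=(a_1,\dots,a_k)$. By induction, $v_k$ is affine in $v_0$ with slope $\pm q_w$, and $q_wv_{k-1}+q_w'v_k=1$. Running the recurrence backwards shows that, up to endpoints, the process stops with the word $w$ exactly when $0<-v_k<v_{k-1}$. This condition is $0<\mathsf e<1/(q_w-q_w')$. For uniform $u$, the speed $v_0$ has density $\frac12$ on $(-1,1)$. Hence $\mathsf e(u)$ has density $p$.

*Step 2: the exponent.* Since $D>\frac12$, the pressure of the system $x\mapsto1/(a+x)$, with $a$ even, vanishes at $D$. Its limit set therefore carries a $D$-conformal probability measure [11, Section 3]. This measure gives the cylinder of $w$ a mass $\asymp q_w^{-2D}$, uniformly in $w$.

For $T>1$, the cylinders of the words $wa$ with $q_w<T\le q_{wa}$ partition the limit set. Since $q_{wa}\asymp aq_w$,
$$1\asymp\sum_{q_w<T}\ \sum_{a:\,q_{wa}\ge T}(aq_w)^{-2D}\asymp T^{1-2D}\sum_{q_w<T}\frac1{q_w}.$$
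Together with $q_w/2\le q_w-q_w'\le q_w$, this gives $p(v)\asymp v^{1-2D}$.

*Step 3: convergence of the kernels.* Let $y_s\to y>0$. On the event $y_s+\xi<0$, the crossing time $\tau=y_s/|\xi|$ has a density on $(0,1)$ that converges in $L^1$. If $\tau\in[t_{j-1},t_j)$, put $u=(\tau-t_{j-1})/\Delta_j$. Then $K_{j-1}=u|\xi|\Delta_j$ in (B.1).

The mesh $\max_j\Delta_j$ tends to zero. Approximating the density of $\tau$ by a continuous function shows that $u$ is asymptotically uniform and independent of $\tau$.

For almost every $u$, the collision of Step 1 ends after finitely many stages with a strictly upward velocity. The state after that many stages depends continuously on $u$ and on the coefficients $\beta_j$, which tend to $1$ uniformly. Afterwards the velocity in (B.1) is constant. By the extended continuous mapping theorem, $R_s(y_s,\xi)$ converges in law on this event to
$$\mathsf e\,|\xi|(1-\tau)=\mathsf e\,(y+\xi)^-.$$
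Write $Q_s$ and $Q_\infty$ for the kernels. It follows that $Q_s\chi\to Q_\infty\chi$ locally uniformly on $(0,\infty)$ for $\chi\in C_c([0,\infty))$. By (3.1), the same holds for $r_1$ and $r_2$, and all these functions have Gaussian decay uniformly in $s$.

*Step 4: convergence of the boundary layers.* By Lemma 3.3, the measures $m_s$ have vague limit points. Let $m$ be one of them. Step 3 excludes $y=0$, so we must rule out an atom there.

Take a continuous $\chi$ with $\mathbf 1_{\{0\}}\le\chi\le\mathbf 1_{[0,\epsilon]}$. For small $\epsilon$, (3.1) gives $Q_s\chi\le\frac23$ everywhere. Passing to the limit in $m_s(\chi)=m_s(Q_s\chi)$ yields
$$m(\{0\})\le\tfrac23m(\{0\})+\int_{(0,\infty)}Q_\infty\chi\,dm.$$
The integral tends to zero with $\epsilon$, because $\mathsf e>0$ almost surely. So $m(\{0\})=0$.

Invariance and the normalisation now pass to the limit, and uniqueness gives $m=m_\infty$. In the same way,
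$$c_s\to c_\infty=(1-\mathbb E\,\mathsf e^2)\int\mathbb E\big[((y+\xi)^-)^2\big]\,m_\infty(dy)>0.$$

Finally, put $g(v)=\int\phi(v+y)\,m_\infty(dy)$. This function is positive and continuous, with Gaussian decay as $v\to+\infty$. By invariance, $m_\infty$ has the density
$$g(-y)+\int_y^\infty g(v)\,p(y/v)\,\frac{dv}v.$$
The first term is bounded near zero. The second is comparable to $y^{1-2D}\int_y^\infty g(v)v^{2D-2}\,dv$. Since $2D-2>-1$, this integral has a finite positive limit as $y\downarrow0$. ∎
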